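# Pivot Bounds for the Parametric Simplex Method on Discrete Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric simplex method (PSM) traces the exact regularization path of the Dantzig selector. We bound its number of pivots for designs that have no density. The $n\times d$ design has independent integer entries, each with a constant amount of randomness, and both $d$ and the entries are polynomially bounded in $n$. This covers random sign matrices, as well as arbitrary integer matrices of that size perturbed by random signs. The regression noise is Gaussian, and PSM breaks ties at random. For polynomially bounded signals, we prove that the expected number of pivots on the sparse part of the path is $n^{O(\log 2K)}$, where $K\ge1$ bounds the coordinatewise estimation error in units of the noise level $\sigma$. In particular, take a sign matrix, an $s^*$-sparse signal $\theta^*$ and $n\gtrsim s^*\log(ed/s^*)$. With high probability, PSM reaches the usual noise-level regularization factor in polynomially many pivots if $\|\theta^*\|_2/\sigma$ is bounded, and in $n^{O(\log n)}$ pivots if this ratio is polynomial. The proof rests on a dichotomy. Dual solutions with small denominators give the path few slopes, while large denominators force anticoncentration at very fine scales.

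## 1 Introduction

Many sparse estimators solve a linear program that depends on a tuning parameter. The basic example is the Dantzig selector (Candès and Tao, 2007). For a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, it solves

$$\min_\theta\|\theta\|_1\quad\text{s.t.}\quad\|X^\top(y-X\theta)\|_\infty\le\lambda.\tag{1.1}$$

A good value of $\lambda$ is rarely known in advance, so one wants the whole solution path. Pang, Vanderbei, Liu and Zhao (2017) compute it by PSM, which lowers $\lambda$ and pivots whenever the current basis stops being optimal. They give conditions under which the iterates are sparse, so that each pivot is cheap. That there are few pivots is only an experimental finding in their paper. It cannot be taken for granted. Regularization paths can have exponentially many pieces (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012), and Dantzig paths are more erratic than Lasso paths (Meinshausen, Rocha and Yu, 2007).

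The usual explanation for short simplex paths is smoothed analysis (Spielman and Teng, 2004; Dadush and Huiberts, 2020; Bach and Huiberts, 2025). It adds Gaussian noise to the constraint matrix and uses the density of that noise to rule out near-degeneracy. Sign matrices, binary features and genotypes have no density. Changing one of their entries by the smallest possible amount can move a vertex past many constraints, and exact degeneracy has positive probability. The regression noise does not remove this difficulty, because the dual feasible set of (1.1) does not depend on $y$.

We show that a constant amount of discrete randomness per entry can take the place of a density. Throughout, the noise is Gaussian, ties are broken at random, and $d$, the entries of $X$ and the signal-to-noise ratio are polynomially bounded.

1. For independent integer entries with arbitrary means, we bound the expected number of sparse bases on the path (Theorem 3.4).
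2. Under sparse eigenvalue and noise conditions of the kind used by Pang et al., and a sample size condition, this bounds the entire run of PSM down to the noise level (Theorem 3.5). The bound is polynomial when the sparse condition number and the signal-to-noise ratio are bounded, and it is always quasi-polynomial.
3. For sign matrices, the bound holds at the optimal sample size $n\asymp s^*\log(ed/s^*)$, which allows sparsity proportional to $n$ (Corollary 4.1).

The closest earlier results concern other models. Li and Singer (2018) bound the length of the Lasso path for Gaussian perturbations of the design with $n\ge d$, and Sharma (2026) also treats Gaussian perturbations. Both leave columns out of the design, as we will. Asif and Romberg (2010) give conditions under which the Dantzig and Lasso paths coincide and take one step per nonzero coefficient. Kelner and Spielman (2006) and Bach, Black, Huiberts and Kafer (2025) allow a fixed constraint matrix, but randomize the right-hand side and an objective. In (1.1) the objective is prescribed. Tao and Vu (2010) treat discrete noise in the smoothed analysis of the condition number. We know of no published pivot bound for (1.1) on discrete random designs beyond the case where the path is a Lasso path.

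**Notations:** We write $X_j$ for a column of $X$, $X_T$ for a set of columns, and $G=X^\top X$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The Euclidean distance from $x$ to the integer lattice is $\|x\|_{\mathbb T}$. The projection onto a set $A$ of coordinates is $\pi_A$, and $\operatorname{vol}(\pi_AD)$ is the $|A|$-dimensional volume, equal to $1$ if $A=\emptyset$. We write $\rho_+(k)$ and $\rho_-(k)$ for the maximum and minimum of $\|X\omega\|_2^2/n$ over $k$-sparse unit vectors.

## 2 Background

**Dantzig Selector:** Let $V(\lambda)$ be the optimal value of (1.1). It is convex, nonincreasing and piecewise linear on $[0,\infty)$. By duality,

$$V(\lambda)=\max\{\langle y,Xw\rangle-\lambda\|w\|_1:\ \|Gw\|_\infty\le1\}.$$

Put $c(\theta)=X^\top(y-X\theta)$. The duality gap of a pair $(\theta,w)$ is

$$\|\theta\|_1-\langle y,Xw\rangle+\lambda\|w\|_1=\sum_j\big(|\theta_j|-\theta_j(Gw)_j\big)+\sum_j\big(\lambda|w_j|-w_jc_j(\theta)\big).\tag{2.1}$$

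For a feasible pair, every term on the right is nonnegative.

**Bases:** Write $\theta=\theta^+-\theta^-$ and add slack variables. A basis $B$ of the resulting program consists of sets $I,J\subseteq\{1,\dots,d\}$ of equal size, with $G_{JI}$ invertible, and signs $s\in\{\pm1\}^I$ and $z\in\{\pm1\}^J$. Its *size* is $|I|$. Its primal and dual solutions are supported on $I$ and $J$, and they are

$$\theta_I=G_{JI}^{-1}(X_J^\top y-\lambda z),\qquad w_J=G_{IJ}^{-1}s.$$

The basis is primal feasible at $\lambda$ if $s_j\theta_j\ge0$ on $I$ and $\|c(\theta)\|_\infty\le\lambda$. It is dual feasible if $z_jw_j\ge0$ on $J$ and $\|Gw\|_\infty\le1$.

When $X$ is integral, $w$ is rational. The *denominator* of $B$ is the least integer $q\ge1$ with $qw\in\mathbb Z^d$.

## 3 Parametric Simplex Method on Discrete Designs

**Parametric Simplex Method:** PSM starts from the empty basis at $\lambda=\|X^\top y\|_\infty$. It lowers $\lambda$ until a basic variable is about to become negative, and removes that variable by a dual simplex pivot.

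With discrete data the ratio test may have ties. We draw $\gamma\sim N(0,I_d)$ once, independently of the data, and resolve ties as for the objective $\|\theta\|_1+\varepsilon_0\gamma^\top\theta$ with infinitesimal $\varepsilon_0>0$. Call a basis *admissible* if it is dual feasible for this objective for all small $\varepsilon_0>0$. This property depends only on $(X,\gamma)$. An admissible basis that is primal feasible solves (1.1) exactly, and it minimizes $\gamma^\top\theta$ among the solutions. So the estimator is unchanged.

Almost surely every perturbed reduced cost is nonzero. Each pivot then strictly decreases the slope in $\lambda$ of the perturbed objective value, so no basis is visited twice. It therefore suffices to count bases.

**Theory:** Fix constants $a\ge1$ and $p\in(0,1/2]$. The first assumption describes the data.

**Assumption 3.1.** The entries of $X$ are independent and integer valued, with $|X_{ij}|\le n^a$ and $d\le n^a$. Each entry has two values that differ by $2$ and each have probability at least $p$. The response is $y=X\theta^*+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\theta^*$ is fixed with $\|\theta^*\|_\infty\le\sigma n^a$.

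The entries need not be centered or identically distributed. Designs with values in $\{0,1\}$ or $\{0,1,2\}$ are covered after multiplication by $2$. The second assumption says how sparse the bases must be.

**Assumption 3.2.** The integer $k\in[1,d]$ and the number $M\ge1$ satisfy

$$\mathbb P\big(\rho_+(k)>M^2\big)\le e^{-n}\qquad\text{and}\qquad k\log(eMd/k)\le c_0n,$$

where $c_0>0$ is a sufficiently small constant depending only on $a$ and $p$.

For $k\le n$ one may always take $M=n^{a+1}$. So the assumption holds whenever $k$ is at most a small multiple of $n/\log n$. For sign matrices, $M$ is an absolute constant.

**Definition 3.3.** Let $N(k,K)$ be the number of nonempty admissible bases of size at most $k$ that, at some $\lambda\ge0$, are primal feasible and satisfy $\|\theta-\theta^*\|_\infty\le K\sigma$.

**Theorem 3.4** (Number of Sparse Bases)**.** Under Assumptions 3.1 and 3.2, for $1\le K\le n^a$,

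$$\mathbb E\,N(k,K)\le n^{C\log(2K)},$$

where $C$ depends only on $a$ and $p$.

The proof is in Appendix A and has three steps.

- The regression noise lets us count only bases whose basic variables are well away from zero. Their primal solutions are well separated.
- Bases with small denominators give $V$ few slopes. Along each slope, the tie-breaking rule keeps the path short.
- Suppose many bases with large denominators occur within a tiny range of $\lambda$. Then the nearly optimal primal solutions fill a set of substantial volume in several coordinates. Deleting those columns barely changes the dual solution, yet each of them is almost tight for it. A large denominator makes this unlikely.

The next theorem gives conditions under which every basis on the path is counted.

**Theorem 3.5** (Number of Pivots)**.** Let $\theta^*$ be $s^*$-sparse, let $\kappa\ge1$ and $\lambda_{\min}>0$, and put

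$$k=\min\{d,\lfloor144\kappa s^*\rfloor+1\},\qquad K=\max\{1,3\sqrt\kappa\,\|\theta^*\|_2/\sigma\}.$$

Suppose that Assumptions 3.1 and 3.2 hold and $K\le n^a$. Let $\mathcal H$ be the event that $0<\rho_+(k)\le\kappa\rho_-(k)$ and $\lambda_{\min}\ge2\|X^\top\epsilon\|_\infty$. The number $N$ of pivots that PSM makes to reach $\lambda_{\min}$ satisfies

$$\mathbb E[N\mathbf 1_{\mathcal H}]\le n^{C\log(2K)}.$$

The proof is in Appendix B. It needs no incoherence, irrepresentability or minimum signal strength.

## 4 Examples

**Random Sign Designs:** Here all conditions can be checked.

**Corollary 4.1.** Let $X$ have independent uniform $\pm1$ entries, with $2\le d\le n^a$. Let $y=X\theta^*+\epsilon$ with independent $N(0,\sigma^2)$ noise, where $\theta^*$ is $s^*$-sparse and $\|\theta^*\|_2\le\sigma n^a$. There is $C=C(a)$ such that, if $n\ge Cs^*\log(ed/s^*)$, then with probability at least $1-2/d-2/n$, PSM reaches $\lambda=4\sigma\sqrt{n\log d}$ within

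$$n^{C\log(2+\|\theta^*\|_2/\sigma)}\quad\text{pivots.}$$

**Perturbed Integer Designs:** For tall designs we can follow the path to its end, whatever the unperturbed matrix is.

**Corollary 4.2.** Suppose that Assumption 3.1 holds and $n\ge Cd\log n$, for a large enough $C=C(a,p)$. Then PSM computes the whole path, down to $\lambda=0$, in $n^{O(\log n)}$ expected pivots.

**Finite Precision:** Suppose a real design is recorded on a grid of width $h$, and each entry is moved by one grid step in a random direction. Dividing by $h$ gives an integer design and multiplies $\theta^*$ by $h$. Under its other hypotheses, Theorem 3.5 is then polynomial whenever $h\sqrt\kappa\,\|\theta^*\|_2=O(\sigma)$. In this case strong signals are allowed.

**Limitations:** The exponents are large, so we do not recover the nearly linear pivot counts seen in experiments. For unbounded $K$ the bound is only quasi-polynomial. Dense bases of wide designs are not covered.

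## A Proof of Theorem 3.4

Rescale so that $\sigma=1$. Assumption 3.2 gives $k\le c_0n$ and $n\ge1/c_0$, so we may take $n$ large. Set

$$P=n^{10a},\qquad g=\lceil C_0\log(2K)\rceil,\qquad r=\lceil2500ag\rceil,\qquad L=P^{2r},\qquad\tau=n^{-1/4},$$

where $C_0=C_0(p)$ is large enough that

$$\log(2g+1)+\tfrac12\log(1+16gK^2)\le pg/8.\tag{A.1}$$

Both $g$ and $r$ are $O(\log n)$. The entries of $G$ are at most $n^{2a+1}$ in absolute value. Its absolute row sums and its operator norm are at most $n^{3a+1}$. The number of bases of size at most $k$ is at most

$$R=(2ed/k)^{2k}\le e^{4c_0n}.$$

By Assumption 3.1 we can write, independently over the entries,

$$X_{ij}=X^\circ_{ij}+\mu_{ij}\xi_{ij},\tag{A.2}$$

where $\mu_{ij}$ is Bernoulli$(2p)$ and $\xi_{ij}$ is a uniform sign independent of $(X^\circ_{ij},\mu_{ij})$.

### A.1 Large denominators give anticoncentration

This subsection uses the link between small-ball probabilities and distance to a lattice, developed by Halász (1977), Rudelson and Vershynin (2008) and Tao and Vu (2009). Arithmetic structure is usually shown to be unlikely. We show instead that a structured dual solution has a small denominator, and we count those solutions separately.

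**Lemma A.1.** There is $c_1=c_1(p)\in(0,p/8]$ with the following property. Let $X'$ consist of a fixed set of $n'\ge pn/2$ rows of $X$. With probability at least $1-e^{-c_1n}$,

$$\|X'\omega\|_{\mathbb T}\ge n^{1/3}\min\{\|2\omega\|_{\mathbb T},1\}\quad\text{for all $3k$-sparse }\omega.\tag{A.3}$$

*Proof.* By (A.2) and $|\cos\pi t|\le1-4\|t\|_{\mathbb T}^2$, every row $x$ satisfies

$$\big|\mathbb Ee^{2\pi i\langle x,\omega\rangle}\big|\le\exp(-p\|2\omega\|_{\mathbb T}^2).\tag{A.4}$$

Fix a support $S$ of size $\min\{3k,d\}$, which can be done in at most $(ed/k)^{3k}$ ways. Since $X$ is integral, we may take $\omega\in[0,1)^S$.

First assume $\|2\omega\|_{\mathbb T}\ge1/8$. Let $Q_0=Q_0(p)$ be a large integer. The *level* of $\omega$ is the least $Q\in\{Q_0,2Q_0,4Q_0,\dots\}$ such that $\|2q\omega\|_{\mathbb T}\le Q$ for some integer $1\le q\le Q$. It is at most $\sqrt n$.

Consider a fixed $\omega$ of level $Q_0$. From (A.4) and $\cos2\pi t\ge1-20\|t\|_{\mathbb T}^2$, we get $\mathbb E\|\langle x,\omega\rangle\|_{\mathbb T}^2\ge2\beta^2$ for some $\beta=\beta(p)>0$. Hoeffding's inequality gives

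$$\mathbb P\big(\|X'\omega\|_{\mathbb T}<\beta\sqrt{n'}\big)\le e^{-\beta^4n'}.$$

Consider a fixed $\omega$ of level $Q>Q_0$. Then $\|2q\omega\|_{\mathbb T}>Q/2$ for $1\le q\le Q/2$. Let $H=\lfloor Q^{1/4}\rfloor$. The Fejér kernel $\sum_{|q|<H}(1-|q|/H)e^{2\pi iqt}$ is nonnegative, and it is at least $4H/\pi^2$ when $\|t\|_{\mathbb T}\le1/(2H)$. By (A.4), its mean at $t=\langle x,\omega\rangle$ is at most $2$. Hence $\|\langle x,\omega\rangle\|_{\mathbb T}\le1/(2H)$ has probability at most $5/H$, and

$$\mathbb P\big(\|X'\omega\|_{\mathbb T}<\sqrt{n'}/(4H)\big)\le2^{n'}(5/H)^{n'/2}\le Q^{-n'/10}.$$

The points of level $Q$ lie in at most $Q(2Q+1)^{3k}$ balls of radius $Q$, with centers in the lattices $(2q)^{-1}\mathbb Z^S$. For a small $\beta'=\beta'(p)$, they therefore have a $\beta'/(MQ)$-net consisting of at most $(C_pMQ^4)^{3k}$ points of level $Q$. If $\rho_+(k)\le M^2$, passing to a net point changes $X'\omega$ by at most $2\beta'\sqrt n/Q$. This is less than half of the relevant threshold above.

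Take a union bound over supports, levels and nets. For small $c_0$, Assumption 3.2 makes the total failure probability at most $e^{-c_1n}$. Since $H\le n^{1/8}$, we obtain

$$\|X'\omega\|_{\mathbb T}\ge c_pn^{3/8}\quad\text{whenever }\|2\omega\|_{\mathbb T}\ge1/8.$$

Finally, let $0<t=\|2\omega\|_{\mathbb T}<1/8$. Choose an integer $q$ with $1/8\le qt\le1/4$. Then $\|2q\omega\|_{\mathbb T}=qt$, so $\|X'\omega\|_{\mathbb T}\ge\|X'q\omega\|_{\mathbb T}/q\ge4c_pn^{3/8}t$. ∎

We take $c_0$ small enough that $R^4\le e^{c_1n}$. Let $\mathcal E$ be the event (A.3) for $X'=X$. Applying it to small vectors shows that, on $\mathcal E$,

$$\|X\omega\|_2\ge\|\omega\|_2\quad\text{for all $3k$-sparse }\omega.\tag{A.5}$$

A dual feasible basis of size at most $k$ then satisfies $\|w\|_1^2/k\le\|Xw\|_2^2\le\|w\|_1$. Hence

$$\|w\|_1\le k\le n.\tag{A.6}$$

Call a denominator *large* if it exceeds $3L$, and *small* otherwise. Call $\omega\in\mathbb R^d$ *diffuse* if

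$$\operatorname{Leb}\{u\in[-L,L]:\|u\omega\|_{\mathbb T}\le\tau/2\}\le P^2Ln^{-r/5}.$$

**Lemma A.2.** Let $w$ be the dual solution of a basis with a large denominator, and suppose $\|w\|_2\le n$. Then every $\omega$ with $\|\omega-w\|_2\le\tau/(2L)$ is diffuse.

*Proof.* Consider the symmetric convex body

$$\mathcal C=\{uw_J+x:\ |u|\le L,\ x\in\mathbb R^J,\ \|x\|_2\le\tau\},$$

and let $Z=\mathcal C\cap\mathbb Z^J$. If $|u|\le L$ and $\|u\omega\|_{\mathbb T}\le\tau/2$, then $uw_J$ is within $\tau$ of a point of $Z$. Since $G_{IJ}w_J=s$, we have $\|w\|_2\ge1/P$. So each point of $Z$ accounts for a set of $u$ of measure at most $P$. It suffices to prove $|Z|\le PLn^{-r/5}$.

*Case I: $Z$ spans a space of dimension less than $r$.* Let $\Pi$ be the orthogonal projection onto $s^\perp$. The map $\Pi G_{IJ}$ sends $Z$ into a ball of radius $P\tau$ and dimension less than $r$.

Let $\zeta\ne\zeta'$ belong to $Z$, and consider the nonzero integer vector $b=G_{IJ}(\zeta-\zeta')$. If $b=qs$, then $q$ is a nonzero integer and $qw_J=\zeta-\zeta'$ is integral. Moreover $|q|\le2L+2\tau P\le3L$, which contradicts the hypothesis. Thus $s_jb_j\ne s_{j'}b_{j'}$ for some $j,j'$, and so $\|\Pi b\|_2\ge1/\sqrt2$. A volume bound gives

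$$|Z|\le(1+3P\tau)^r\le P^r\le PLn^{-r/5}.$$

*Case II: $Z$ contains $r$ independent vectors.* Let $E$ be their span, and use the norm whose unit ball is $\mathcal C$. Every point of $E$ is within $r/2$ of an integer combination of these vectors. Put $\ell=1/(10\tau)$. By volume, $\ell\mathcal C\cap E$ contains at least $(\ell/(r+3))^r$ points at mutual distance at least $r+3$. Rounding them gives integer points at mutual distance at least $3$. The translates of $Z$ by these points are disjoint and lie in $2\ell\mathcal C$.

The set $2\ell\mathcal C$ is the Euclidean $1/5$-neighborhood of a segment of length at most $4\ell Ln$. It contains at most $1+7\ell Ln\le PL$ integer points. Therefore

$$|Z|\le PL\big((r+3)/\ell\big)^r\le PLn^{-r/5}.\qquad∎$$

**Lemma A.3.** Let $\omega$ be diffuse, and let $X'$ be a fixed matrix that satisfies the inequality in (A.3) for all multiples of $\omega$. Let $\xi$ be a vector of independent signs with $|\mathbb E\xi_i|\le1/2$. Then

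$$\sup_x\mathbb P\big(|\langle\xi,X'\omega\rangle-x|\le1/L\big)\le\tfrac12P^{-40g}.$$

*Proof.* Esseen's (1966) inequality bounds the left side by

$$\frac CL\int_{-L/4}^{L/4}\big|\mathbb Ee^{2\pi iu\langle\xi,X'\omega\rangle}\big|\,du,$$

with an absolute constant $C$. For real $t$, we have $|\mathbb Ee^{2\pi it\xi_i}|^2\le1-\frac34\sin^2(2\pi t)\le1-3\|2t\|_{\mathbb T}^2$. So the integrand is at most

$$\exp(-\|2uX'\omega\|_{\mathbb T}^2)\le\exp\big(-n^{2/3}\min\{\|4u\omega\|_{\mathbb T}^2,1\}\big).$$

Since $\omega$ is diffuse, the probability is at most $C(P^2n^{-r/5}+e^{-n^{1/6}/4})$. Now use $n^{-r/5}\le P^{-50g}$ and $g=O(\log n)$. ∎

### A.2 Two consequences of Gaussian noise

For a nonempty compact convex set $D\subset\mathbb R^m$, put

$$\Phi_h(D)=\sum_{A\subseteq\{1,\dots,m\}}h^{-|A|}\operatorname{vol}(\pi_AD).$$

Adding one coordinate segment at a time shows that $\Phi_h(D)=h^{-m}\operatorname{vol}(D+[0,h]^m)$. Call a set *$h$-separated* if its points are at mutual $\ell_\infty$ distance at least $h$. Every $h$-separated subset of $D$ has at most $\Phi_h(D)$ points.

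The next lemma is an isolation statement. Its proof uses Minty's (1962) change of variables.

**Lemma A.4.** Let $\Omega$ be nonempty, compact and convex, and let $\psi$ be continuous and convex on $\Omega$. Let $F$ be a linear map with $F\Omega\subseteq[-P,P]^m$. Let $D(b)$ be the image under $F$ of the points that maximize $\langle b,F\omega\rangle-\psi(\omega)$ over $\Omega$ up to an additive error $\delta$. If $b\sim N(b_0,I_m)$ and $3mP\sqrt\delta\le h$, then $\mathbb E\,\Phi_h(D(b))\le e$.

*Proof.* If $v\in D(b)$ and $v'\in D(b')$, then $\langle b-b',v-v'\rangle\ge-2\delta$. Fix $A$ and the coordinates of $b$ outside $A$. It follows that $b_A+v_A=b'_A+v'_A$ implies $\|v_A-v'_A\|_2^2\le2\delta$.

Let $\varphi$ be the density of $b_A$. Write the expected volume of $\pi_AD(b)$ as an integral over $(b_A,v_A)$, and change variables to $(x,v_A)$ with $x=b_A+v_A$. For each $x$, the possible $v_A$ lie in a cube of side $\sqrt{2\delta}$. Thus

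$$\mathbb E\operatorname{vol}(\pi_AD(b))\le(2\delta)^{|A|/2}\int\sup_{\|v\|_\infty\le P}\varphi(x-v)\,dx=\Big(\sqrt{2\delta}\,\big(1+\tfrac{2P}{\sqrt{2\pi}}\big)\Big)^{|A|}.$$

Summing over $A$ gives $\mathbb E\,\Phi_h(D(b))\le(1+3P\sqrt\delta/h)^m\le e$. ∎

Call a nonempty basis of size at most $k$ *$\eta$-deep* at $\lambda$ if $\|\epsilon\|_2\le3\sqrt n$, $\|\theta-\theta^*\|_\infty\le2K$, and

$$\lambda\ge\eta,\qquad s_j\theta_j\ge\eta\quad(j\in I),\qquad|c_j(\theta)|\le\lambda-\eta\quad(j\notin J).$$

*Deep* means $P^{-3}$-deep. A deep basis has $\lambda=\|c(\theta)\|_\infty\le P/2$.

Suppose two different bases are deep, possibly at different values of $\lambda$. If their pairs $(I,s)$ differ, then $\|\theta-\theta'\|_\infty\ge P^{-3}$. If their pairs $(J,z)$ differ, then $\|c(\theta)-c(\theta')\|_\infty\ge P^{-3}/2$, because $|\lambda-\lambda'|\le\|c(\theta)-c(\theta')\|_\infty$. In both cases,

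$$\|\theta-\theta'\|_\infty\ge P^{-4}.\tag{A.7}$$

Kelner and Spielman (2006) and Bach et al. (2025) use a random right-hand side to give typical bases large slacks. We need a version in which the noise has only $n$ dimensions.

**Lemma A.5.** Fix $X\in\mathcal E$ and a nonempty basis $B$ of size at most $k$. Let $\mathcal F_B$ be the set of $(\epsilon,\lambda)$ for which $\|\epsilon\|_2\le2\sqrt n$, $B$ is primal feasible, and $\|\theta-\theta^*\|_\infty\le K$. Then

$$\mathbb P\big(\exists\lambda:(\epsilon,\lambda)\in\mathcal F_B\big)\le2\,\mathbb P(B\text{ is deep at some }\lambda)+1/R.$$

*Proof.* For a point of $\mathcal F_B$, let $U=\{j:|c_j(\theta)|\ge\lambda-1/P\}$. This set contains $J$.

Suppose first that $|U|\ge3k$ at every point of $\mathcal F_B$. At each point there are then a set $U'$ of size $3k$ and signs $z'$ such that $X_{U'}^\top y$ is within $\sqrt{3k}/P$ of the span of $z'$ and the columns of $G_{U'I}$. This span has codimension at least $k$. By (A.5), the covariance of $X_{U'}^\top y$ dominates the identity. A union bound over $(U',z')$ gives probability at most $(2d)^{3k}(2\sqrt{3k}/P)^k\le1/R$.

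Otherwise, take $(\epsilon_1,\lambda_1)\in\mathcal F_B$ with $|U|<3k$. By (A.5), there is $u$ with $\|u\|_2\le\sqrt k$, $X_J^\top u=z$ and $X_{U\setminus J}^\top u=0$. Put

$$(\epsilon_2,\lambda_2)=(\epsilon_1,\lambda_1)+P^{-2}(u+X_Is,\,1).$$

This adds $P^{-2}s$ to $\theta_I$ and $P^{-2}X^\top u$ to $c(\theta)$. Since $\|X^\top u\|_\infty\le P$, the basis is $P^{-2}$-deep at $(\epsilon_2,\lambda_2)$.

Both $\theta$ and $c(\theta)$ are affine in $(\epsilon,\lambda)$. So the map

$$(\epsilon,\lambda)\mapsto(1-1/P)(\epsilon,\lambda)+(\epsilon_2,\lambda_2)/P$$

sends $\mathcal F_B$ to points where $B$ is deep. On $\epsilon$ it has Jacobian $(1-1/P)^n$, and it increases $\|\epsilon\|_2^2$ by at most $9n/P$. It therefore retains at least half of the Gaussian measure of any set. ∎

### A.3 Bases with small denominators

**Lemma A.6.** Fix $X\in\mathcal E$ and $\epsilon$. Let $N_1$ be the number of admissible bases with small denominators that are deep at some $\lambda$. Then $\mathbb E_\gamma[N_1\mathbf 1\{\|\gamma\|_\infty\le n\}]\le P^{16}L^2$.

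*Proof.* We may assume $\|\epsilon\|_2\le3\sqrt n$. By (A.6), the number $\nu=\|w\|_1>0$ takes at most $9nL^2$ values. For each of them, let $\Lambda_\nu$ be the closed interval on which $V$ has slope $-\nu$ and $V\le P$. It lies in $[0,P]$, because $V$ vanishes beyond $\|X^\top y\|_\infty\le P$.

The determinant of $G_{JI}$ is a nonzero integer, so $\|G_{JI}^{-1}z\|_2\le P^k$. A basis that is deep at $\lambda$ therefore stays optimal within distance $\vartheta=P^{-k-5}$ of $\lambda$. Hence $\lambda$ lies in $\Lambda_\nu$, at distance at least $\vartheta$ from its endpoints.

Place grid points at distances $\vartheta(1+P^{-14})^i$, $i\ge0$, from each endpoint, up to the midpoint. There are at most $P^{15}$ of them, and they do not depend on $\gamma$. Each $\lambda$ as above has a grid point $\lambda'$ such that $|\lambda-\lambda'|$ is at most $P^{-14}$ times the distance from either point to the endpoints.

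Let $\Theta(\lambda)$ be the solution set of (1.1). Since $V$ is affine on $\Lambda_\nu$, the graph of $\Theta$ over $\Lambda_\nu$ is convex. Mixing a solution with one at an endpoint shows that $\Theta(\lambda)$ and $\Theta(\lambda')$ are within Hausdorff distance $2P^{-13}$ in $\ell_1$. So, when $\|\gamma\|_\infty\le n$, a minimizer of $\gamma^\top\theta$ on $\Theta(\lambda)$ is within $2P^{-13}$ of a point that minimizes it on $\Theta(\lambda')$ up to error $P^{-12}$.

By (A.7), the points obtained from different bases are $(P^{-4}/2)$-separated. Apply Lemma A.4 with $\Omega=\Theta(\lambda')$, $F$ the identity, $\psi=0$ and $b=-\gamma$. Each grid point receives at most $e$ bases in expectation. The total is at most $9enL^2P^{15}$. ∎

### A.4 Bases with large denominators

Put

$$\alpha=P^{-9}L^{-2},\qquad\delta=\frac{\alpha^2}{2n},\qquad\delta'=3P^2\alpha.$$

**Lemma A.7.** Fix an interval $\Lambda=[\lambda-\delta,\lambda]$ with $0<\lambda\le P$. On $\mathcal E$, let $N_\Lambda$ be the number of dual feasible bases with large denominators that are deep somewhere in $\Lambda$. Off $\mathcal E$, let $N_\Lambda=0$. Then $\mathbb EN_\Lambda\le2P^{12g}$.

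*Proof.* Let $m\ge1$ be an integer, put $q=2mg$, and suppose $P^{6q}<R$. We will show that

$$\mathbb P(N_\Lambda>P^{6q})\le P^{-13q}.\tag{A.8}$$

Since $N_\Lambda\le R$, this gives

$$\mathbb EN_\Lambda\le P^{12g}+\sum_{m\ge1}P^{12(m+1)g-26mg}\le2P^{12g}.$$

*Step 1: many bases give a projection of large volume.* Suppose $N_\Lambda>P^{6q}$. For each counted basis choose its primal solution at a point of $\Lambda$ where it is deep. Let $\mathcal K$ be the convex hull of these solutions, and let $w$ be the dual solution of one counted basis.

Every $\theta\in\mathcal K$ is feasible at $\lambda$. By (A.6), both $\theta$ and $w$ are within $n\delta$ of optimal there. So the gap (2.1) is at most $\alpha^2$. Define

$$H=\{j:|w_j|>\alpha\},\qquad W=\{j\notin H:|(Gw)_j|\ge1-\alpha\}.$$

By (2.1), every $\theta\in\mathcal K$ satisfies

$$|c_j(\theta)-\lambda\operatorname{sign}w_j|\le\alpha\quad(j\in H),\qquad|\theta_j|\le\alpha\quad(j\notin H\cup W).$$

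Let $\Delta$ be the difference of two points of $\mathcal K$. Then $\|(G\Delta)_H\|_\infty\le2\alpha$, and $G_{HH}$ dominates the identity by (A.5). Solving for $\Delta_H$ gives

$$\|\Delta\|_\infty\le P\max\{2\alpha,\|\Delta_W\|_\infty\}.$$

By (A.7), the chosen solutions therefore have $P^{-5}$-separated projections onto $W$. Hence $N_\Lambda\le\Phi_{P^{-5}}(\pi_W\mathcal K)$.

We claim that

$$\operatorname{vol}(\pi_T\mathcal K)>P^{-6q}\quad\text{for some }T\subseteq W\text{ with }|T|=q.\tag{A.9}$$

The Loomis–Whitney (1949) inequality states that $\operatorname{vol}(\pi_A\mathcal K)^{|A|-1}\le\prod_{j\in A}\operatorname{vol}(\pi_{A\setminus\{j\}}\mathcal K)$. If (A.9) failed, induction would give $\operatorname{vol}(\pi_A\mathcal K)\le P^{-6|A|}$ for all $A\subseteq W$ with $|A|\ge q$. As $\mathcal K$ lies in a cube of side $4K$, we would reach the contradiction

$$N_\Lambda\le\sum_{l<q}(4KdP^5)^l+\sum_{l\ge q}(d/P)^l\le P^{6q}.$$

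*Step 2: removing the columns in $T$.* For any set $T$ of size $q$ and any $t\in\theta_T^*+[-2K,2K]^T$, put

$$y'=y-X_Tt,\qquad\Omega_T=\{\omega:\ \omega_T=0,\ \|\omega\|_1\le n,\ \|(G\omega)_{T^c}\|_\infty\le1\}.$$

Let $D$ be the set of vectors $X\omega$, where $\omega$ maximizes $\langle y',X\omega\rangle-\lambda\|\omega\|_1$ on $\Omega_T$ up to error $\delta'$. Let $D_0\subseteq D$ consist of those vectors that equal $X\omega$ for some $k$-sparse diffuse $\omega$ with $\omega_T=0$. Both sets are determined by $(X_{T^c},y')$. Define the event

$$\mathcal A(T,t)=\Big\{\exists v\in D_0:\ \big||X_j^\top v|-1\big|\le\delta'\text{ for all }j\in T\Big\}.$$

We claim that $\mathcal A(T,t)$ occurs for the set $T$ in (A.9) and every $t\in\pi_T\mathcal K$. Choose $\theta\in\mathcal K$ with $\theta_T=t$. Since $\theta$ is feasible at $\lambda$, every $\omega'\in\Omega_T$ satisfies

$$\langle y',X\omega'\rangle-\lambda\|\omega'\|_1=\langle c(\theta),\omega'\rangle-\lambda\|\omega'\|_1+\theta_{T^c}^\top(G\omega')_{T^c}\le\|\theta\|_1-\|t\|_1.$$

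Obtain $\omega$ from $w$ by setting the coordinates in $T$ to zero and dividing by $1+n^{2a+2}\alpha$. Since $T\cap H=\emptyset$, the deleted coordinates have $\ell_1$ norm at most $n\alpha$. Thus $\omega\in\Omega_T$ and $\|\omega-w\|_1\le P\alpha$. By Lemma A.2, $\omega$ is diffuse. Using $\|X^\top y'\|_\infty\le P$ and the gap bound,

$$\langle y',X\omega\rangle-\lambda\|\omega\|_1\ge\langle y',Xw\rangle-\lambda\|w\|_1-2P^2\alpha\ge\|\theta\|_1-\|t\|_1-\delta'.$$

So $X\omega\in D_0$. Since $T\subseteq W$, we also have $\big||(G\omega)_j|-1\big|\le\delta'$ on $T$. This proves the claim.

*Step 3: the removed columns remain random given $y'$.* Now fix $T$ and $t$ in advance, and put $f=\theta_T^*-t$. The reduced response

$$y'=X_{T^c}\theta^*_{T^c}+X_Tf+\epsilon$$

still depends on the removed columns. We show that it reveals little about $m$ of them.

Sort $T$ by the values $f_j$ and split it into $2m$ consecutive groups of size $g$. The ranges of $f$ over the groups sum to at most $4K$. Hence there are $m$ groups $T_1,\dots,T_m$ with range at most $4K/m$. Let $\bar f_l$ be the minimum of $f$ on $T_l$. Represent the noise as $\epsilon_i=\sum_{l=1}^m\epsilon_{il}$, with independent $N(0,1/m)$ terms. Using (A.2), set

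$$S_{il}=\sum_{j\in T_l}\mu_{ij}\xi_{ij},\qquad Y_{il}=\sum_{j\in T_l}(f_j-\bar f_l)\mu_{ij}\xi_{ij}+\epsilon_{il},\qquad O_{il}=\big((\mu_{ij})_{j\in T_l},S_{il},Y_{il}\big).$$

Let $\mathcal G$ be the $\sigma$-field generated by $X^\circ$, $\mu$, the signs outside the selected groups, and all the $O_{il}$. It determines $X_{T^c}$ and $y'$. Given $\mathcal G$, the blocks $(\xi_{ij})_{j\in T_l}$ are independent over $(i,l)$, and the law of each depends only on its own $O_{il}$.

The variable $S_{il}$ takes at most $2g+1$ values, and $\operatorname{Var}Y_{il}\le(1+16gK^2)/m$. Write $\mathsf I$ for mutual information. Independence of the signs, the Gaussian bound on entropy, and (A.1) give

$$\sum_{j\in T_l}\mathsf I(\xi_{ij};O_{il})\le\mathsf I\big((\xi_{ij})_{j\in T_l};O_{il}\big)\le\log(2g+1)+\tfrac12\log(1+16gK^2)\le pg/8.$$

These quantities do not depend on $i$. Choose $j_l\in T_l$ with $\mathsf I(\xi_{ij_l};O_{il})\le p/8$. By Pinsker's inequality, $\mathbb E[\xi_{ij_l}\mid O_{il}]$ has second moment at most $p/4$. So it exceeds $1/2$ in absolute value with probability at most $p$. Consequently the set

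$$A_l=\big\{i:\ \mu_{ij_l}=1,\ |\mathbb E[\xi_{ij_l}\mid O_{il}]|\le1/2\big\}$$

contains each row independently with probability at least $p$. It is $\mathcal G$-measurable and independent of $X_{T^c}$.

By Chernoff's bound and Lemma A.1, the following $\mathcal G$-measurable event has probability at least $1-2me^{-c_1n}$: for every $l$, the rows in $A_l$ satisfy (A.3) for all $k$-sparse vectors that vanish on $T$.

Condition on $\mathcal G$ within this event, and fix $v\in D_0$. The variables $X_{j_l}^\top v$, $1\le l\le m$, are independent. Each equals $\sum_{i\in A_l}\xi_{ij_l}v_i$ plus an independent term. Lemma A.3 gives

$$\mathbb P\Big(\big||X_{j_l}^\top v|-1\big|\le1/L\text{ for all }l\ \Big|\ \mathcal G\Big)\le P^{-40gm}=P^{-20q}.\tag{A.10}$$

*Step 4: the union bound.* Take a maximal $h$-separated subset of $D_0$, with $h=1/(PL)$. It has at most $\Phi_h(D)$ points. Since $\delta'+n^{a+1}h\le1/L$, the event $\mathcal A(T,t)$ implies the event in (A.10) for one of them.

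Given $X$, the vector $y'$ is Gaussian with identity covariance. Also $X\Omega_T\subseteq[-P,P]^n$ and $3nP\sqrt{\delta'}\le h$. Lemma A.4 therefore gives $\mathbb E\,\Phi_h(D)\le e$. As $P^{21q}\le R^4\le e^{c_1n}$, we get

$$\mathbb P(\mathcal A(T,t))\le eP^{-20q}+2me^{-c_1n}\le3P^{-20q}.$$

By Steps 1 and 2, $N_\Lambda>P^{6q}$ implies $\sum_T\int\mathbf 1_{\mathcal A(T,t)}\,dt>P^{-6q}$. Markov's inequality yields

$$\mathbb P(N_\Lambda>P^{6q})\le P^{6q}(4Kd)^q\cdot3P^{-20q}\le P^{-13q},$$

which is (A.8). ∎

### A.5 Completion of the proof

The event $\mathcal E$ and the bounds $\|\epsilon\|_2\le2\sqrt n$ and $\|\gamma\|_\infty\le n$ all hold outside an event of probability at most $3e^{-c_1n}$. That event contributes at most $3Re^{-c_1n}\le3$ to $\mathbb EN(k,K)$.

Condition on $X\in\mathcal E$ and on $\gamma$ with $\|\gamma\|_\infty\le n$, and sum Lemma A.5 over the admissible bases. This bounds the remaining contribution by $1$ plus twice the expected number of admissible bases that are deep somewhere. Lemma A.6 counts those with small denominators. For the others, cover $[0,P/2]$ by at most $P/\delta$ intervals and apply Lemma A.7. Altogether,

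$$\mathbb EN(k,K)\le4+2P^{16}L^2+4P^{12g+1}/\delta.$$

Both $L$ and $1/\delta$ are $n^{O(g)}$, and $g=O(\log2K)$. This proves Theorem 3.4. ∎

## B Proofs of Theorem 3.5 and the Corollaries

*Proof of Theorem 3.5.* Work on $\mathcal H$. Take a basis that is optimal at some $\lambda\ge\lambda_{\min}$, and put $\Delta=\theta-\theta^*$. By Theorem 3.4, it suffices to show that its size is at most $k$ and that $\|\Delta\|_\infty\le K\sigma$. Feasibility gives $\|G\Delta\|_\infty\le3\lambda/2$.

The bound on the size follows Candès and Tao (2007) and Pang et al. (2017). It is trivial if $k=d$, so assume $k>144\kappa s^*$. Write $\rho_\pm=\rho_\pm(k)$, and let $S$ be the support of $\theta^*$. Since $\theta^*$ is feasible, $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $k-s^*$, in decreasing order of $|\Delta_j|$. Then

$$\frac{\|X\Delta\|_2}{\sqrt n}\ge\sqrt{\rho_-}\,\|\Delta_{S\cup S_1}\|_2-\sqrt{\frac{\rho_+s^*}{k-s^*}}\,\|\Delta_S\|_2\ge\frac{\sqrt{\rho_-}}2\|\Delta_S\|_2.$$

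Together with $\|X\Delta\|_2^2\le3\lambda\sqrt{s^*}\|\Delta_S\|_2$, this gives $\|X\Delta\|_2\le6\lambda\sqrt{s^*/(n\rho_-)}$. Every $j\in J$ has $|(G\Delta)_j|\ge\lambda/2$. If $|J|\ge k$, then

$$\sqrt k\,\lambda/2\le\sqrt{n\rho_+}\,\|X\Delta\|_2\le6\lambda\sqrt{\kappa s^*},$$

which is a contradiction. So $|I|=|J|<k$.

For the error, let $\theta^L$ minimize $\frac12\|y-X\theta\|_2^2+\lambda\|\theta\|_1$. Its optimality conditions show that it is feasible for (1.1), and that

$$\lambda\|\theta^L\|_1=\langle X\theta^L,y-X\theta^L\rangle\le\tfrac14\|X\theta^*\|_2^2+\tfrac12\lambda\|\theta^L\|_1.$$

Hence $\lambda\|\theta\|_1\le\frac12\|X\theta^*\|_2^2$, and so $\langle X\theta,X\Delta\rangle\le\frac34\|X\theta^*\|_2^2$. This implies $\|X\theta\|_2\le\frac32\|X\theta^*\|_2$. Both $\theta$ and $\theta^*$ are $k$-sparse, so $\|\theta\|_2\le\frac32\sqrt\kappa\,\|\theta^*\|_2$. Therefore $\|\Delta\|_\infty\le K\sigma$. ∎

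*Proof of Corollary 4.1.* For a sign matrix and a fixed set of $k$ columns, all singular values lie within $C(\sqrt k+t)$ of $\sqrt n$, with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $\kappa=4$ and $k$ as in Theorem 3.5. A union bound over column sets gives Assumption 3.2 with an absolute constant $M$. It also gives $1/2\le\rho_-(k)\le\rho_+(k)\le2$ with probability at least $1-1/n$.

The Gaussian tail bound gives $\|X^\top\epsilon\|_\infty\le2\sigma\sqrt{n\log d}$ with probability at least $1-2/d$. Apply Theorem 3.5 with $a+1$ in place of $a$, and then Markov's inequality at level $1/n$. ∎

*Proof of Corollary 4.2.* Use $a+2$ in place of $a$, with $k=d$ and $M=n^{a+1}$. The least squares solution is feasible at every $\lambda\ge0$. On the event $\mathcal E\cap\{\|\epsilon\|_2\le2\sigma\sqrt n\}$, (A.5) shows that its $\ell_1$ norm is at most $\|\theta^*\|_1+2\sigma n$. So every solution on the path has $\|\theta-\theta^*\|_\infty\le\sigma n^{a+2}$, and Theorem 3.4 applies with $K=n^{a+2}$. The complementary event contributes at most $2Re^{-c_1n}\le2$ to the expectation. ∎
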